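# A short proof of ball convergence for a bi-parametric iterative scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the ball convergence theorem of Argyros and George for a three-step bi-parametric scheme in Banach spaces. We keep their Lipschitz-type conditions on the first derivative, their radius $r$ and their error functions. As in their theorem, the conditions force $23/18<\alpha<25/18$ for the parameter $\alpha$ of the scheme. The proof treats the first two substeps by a single estimate. This sharpens the bound for the second substep and avoids a gap in the published argument. The initial point must lie within distance $r$ of the solution. The published statement has the uniqueness radius $r_*$ in this place, and an example shows that this misprint has to be corrected.

**Keywords**

Ball convergence, Jarratt-type scheme, Banach space, perturbed Newton step, Lipschitz-type conditions.

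**AMS Subject Classification**

65J15, 65H10, 49M15.

**Contents**

1. Introduction
2. Ball convergence
3. Numerical examples

References

## 1. Introduction

Let $X,Y$ be nonzero Banach spaces, let $D\subseteq X$ be open and convex, and let $G:D\to Y$ be continuously Fréchet differentiable. We consider the approximation of a solution $x_*$ of

$$G(x)=0 \tag{1.1}$$

by the scheme of Bahl, Cordero, Sharma and Torregrosa [3]:

$$\begin{aligned}
y_n&=x_n-\tfrac23\,G'(x_n)^{-1}G(x_n),\\
z_n&=x_n-\Big[I+\tfrac34M_n\big(I+6(4I-3\alpha M_n)^{-1}M_n\big)\Big]G'(x_n)^{-1}G(x_n),\\
x_{n+1}&=z_n-\big(\beta G'(x_n)+\gamma G'(y_n)\big)^{-1}\big(G'(x_n)+\delta G'(y_n)\big)G'(x_n)^{-1}G(z_n).
\end{aligned}\tag{1.2}$$

Here $M_n=I-G'(x_n)^{-1}G'(y_n)$, the parameters $\alpha$ and $\gamma\ne-1$ are real, $\beta=(2-3\gamma)/5$ and $\delta=(2\gamma-3)/5$. About $\beta,\gamma,\delta$ we use only that

$$\beta+\gamma=1+\delta\neq0. \tag{1.3}$$

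As reported in [2], the analysis in [3] gives order six in Euclidean space and needs seven derivatives. It therefore excludes a function as simple as $G(x)=x-\frac12x|x|$, which has no second derivative at the solution $0$. Argyros and George, who had studied other Jarratt-type methods in [1], stated in [2, Theorem 2.1] a convergence ball, error bounds and a uniqueness ball for (1.2) under conditions on $G'$ alone. Theirs is the only proof of this theorem that we know. It estimates each substep separately, and its estimate of the second substep has a gap (Remark 2.2(b)).

We prove the theorem under the conditions of [2], which restrict $\alpha$ to $(23/18,25/18)$. The one correction is that $x_0$ is taken in the ball of radius $r$, as in the proof in [2], and not in the ball of radius $r_*$ printed in the statement. Our argument rests on one observation: both $y_n$ and $z_n$ have the form

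$$x_n-(I+V)G'(x_n)^{-1}G(x_n)\qquad\text{with}\quad\|V\|\le\tfrac13 .$$

For $y_n$ we have $V=-\frac13I$. For $z_n$ the bound on $V$ follows from a scalar inequality that is implicit in the choice of $r$. Thus $z_n$ satisfies the same error bound as $y_n$ and needs no error estimate of its own.

The other ingredients are known. Viewing a step as a perturbed Newton step goes back to the theory of inexact Newton methods [4]; see [5] for a version with explicit radii. The normalization of the derivative to the identity is used, for example, in [6]. The uniqueness argument is the usual one, as in [2, 9], and the third substep is bounded by the triangle inequality as in [2].

Section 2 contains the theorem and its proof. Section 3 gives an example of a radius and shows that $r$ cannot be replaced by $r_*$.

## 2. Ball convergence

We first recall the scalar functions of [2]. Let $\lambda_0:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\lambda_0(0)=0$, and suppose that $\lambda_0(t)=1$ has a least positive root $\rho_0$. Let $\lambda,\mu:[0,\rho_0)\to[0,\infty)$ be continuous and nondecreasing with $\lambda(0)=0$. Write $\bar f(t)=\int_0^1f(\theta t)\,d\theta$, and put

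$$\varphi_1(t)=\frac{\bar\lambda(t)+\frac13\bar\mu(t)}{1-\lambda_0(t)},\qquad
m(t)=\frac{\lambda_0(t)+\lambda_0(\varphi_1(t)t)}{1-\lambda_0(t)},$$

$$p(t)=6|4-3\alpha|+18|\alpha|\,t\,\bar\mu(\varphi_1(t)t),\qquad
\varphi_2(t)=\varphi_1(t)+\frac{3\,m(t)^2\,\bar\mu(t)}{4(1-p(t))(1-\lambda_0(t))},$$

$$p_1(t)=\frac{|\beta|\lambda_0(t)+|\gamma|\lambda_0(\varphi_1(t)t)}{|\beta+\gamma|},\qquad
\kappa(t)=\frac{\big(\mu(t)+|\delta|\mu(\varphi_1(t)t)\big)\,\bar\mu(\varphi_2(t)t)}{|\beta+\gamma|(1-p_1(t))(1-\lambda_0(t))},$$

$$\varphi_3(t)=(1+\kappa(t))\,\varphi_2(t).$$

Call $r>0$ *admissible* if

$$\lambda_0,\ \varphi_1,\ p,\ \varphi_2,\ p_1,\ \varphi_3\ \text{ are all less than }1\text{ on }[0,r). \tag{2.1}$$

Read from left to right, these inequalities ensure that each function is defined on $[0,r)$. All the functions are then nonnegative and nondecreasing there, and $r\le\rho_0$. The radius of [2] is admissible; see Remark 2.2(a).

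We write $B(x,a)$ and $\bar B(x,a)$ for the open and closed balls. The conditions (H) are as follows.

**(h1)** $x_*\in D$, $G(x_*)=0$, and $G'(x_*)$ has a bounded inverse.

**(h2)** $\|G'(x_*)^{-1}(G'(x)-G'(x_*))\|\le\lambda_0(\|x-x_*\|)$ for $x\in D$.

**(h3)** For $x,y\in D\cap B(x_*,\rho_0)$ with $\|y-x\|<\rho_0$,

$$\|G'(x_*)^{-1}(G'(y)-G'(x))\|\le\lambda(\|y-x\|),\qquad \|G'(x_*)^{-1}G'(x)\|\le\mu(\|x-x_*\|).$$

**(h4)** $r$ is admissible and $\bar B(x_*,r)\subseteq D$.

**(h5)** $r_*\ge r$ and $\bar\lambda_0(r_*)<1$.

The only operator result we quote is Banach's lemma [8]: if $S$ is a bounded operator on $X$, $c$ is a scalar and $\|S-cI\|\le d<|c|$, then $S$ is invertible and $\|S^{-1}\|\le1/(|c|-d)$.

**THEOREM 2.1.** *Assume (H) and let $x_0\in B(x_*,r)$. Then scheme (1.2) is well defined, its iterates stay in $B(x_*,r)$, and $x_n\to x_*$. With $e_n=\|x_n-x_*\|$, we have for all $n\ge0$*

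$$\|y_n-x_*\|\le\varphi_1(e_n)e_n\le e_n<r, \tag{2.2}$$

$$\|z_n-x_*\|\le\varphi_1(e_n)e_n\le\varphi_2(e_n)e_n\le e_n, \tag{2.3}$$

$$e_{n+1}\le\varphi_3(e_n)e_n\le e_n. \tag{2.4}$$

*Moreover, (1.1) has no solution other than $x_*$ in $D\cap\bar B(x_*,r_*)$.*

*Proof.* The scheme and the conditions are invariant under translation and under replacing $G$ by $G'(x_*)^{-1}G$. So assume $x_*=0$ and $G'(0)=I$. Then $\mu\ge\mu(0)\ge1$ by (h3), and for $v\in D$

$$G(v)=T_vv,\qquad\text{where } T_v=\int_0^1G'(\theta v)\,d\theta .$$

Consider one iteration $x\mapsto y,z,x_+$ with $t=\|x\|<r$. Scalar functions written without an argument are evaluated at $t$. Put $b=\lambda_0(\varphi_1t)\le\lambda_0$.

*A bound for $m$.* Since $\mu\ge1$, $1+|\delta|\ge|\beta+\gamma|$ and $p_1\ge b$, we have

$$\kappa\ge\frac1{(1-b)(1-\lambda_0)}\ge\frac{1+b}{1-\lambda_0}=1+m,\qquad
\frac{\bar\mu}{1-\lambda_0}\ge1+\frac{\lambda_0}{1-\lambda_0}\ge1+\frac m2 .$$

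Therefore

$$1>\varphi_3\ge(2+m)\Big(1+\frac m2\Big)\Big(\frac13+\frac34m^2\Big).$$

The right side increases with $m$ and equals $\frac{353125}{351384}>1$ at $m=\frac3{11}$. Hence $m<\frac3{11}$. Also, $p<1$ gives $3|\alpha|<\frac{25}6$.

*The first two substeps.* Let $A=G'(x)$. By (h2) and Banach's lemma, $\|A^{-1}\|\le1/(1-\lambda_0)$. By (h3), $\|A-T_x\|\le\bar\lambda$ and $\|T_x\|\le\bar\mu$. So for every operator $V$ with $\|V\|\le\frac13$,

$$\|x-(I+V)A^{-1}G(x)\|=\|A^{-1}(A-T_x)x-VA^{-1}T_xx\|\le\varphi_1t. \tag{2.5}$$

Taking $V=-\frac13I$ gives $\|y\|\le\varphi_1t$. Thus $E=G'(y)$ satisfies $\|E-I\|\le b$, and $M=A^{-1}(A-E)$ satisfies $\|M\|\le m<\frac3{11}$. Then $\|3\alpha M\|<\frac{25}{22}$, so $4I-3\alpha M$ has an inverse of norm at most $\frac{22}{63}$, and

$$\Big\|\tfrac34M\big(I+6(4I-3\alpha M)^{-1}M\big)\Big\|\le\tfrac34\cdot\tfrac3{11}\Big(1+6\cdot\tfrac{22}{63}\cdot\tfrac3{11}\Big)=\tfrac9{28}<\tfrac13 .$$

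Taking this operator as $V$ in (2.5) gives $\|z\|\le\varphi_1t\le\varphi_2t$.

*The third substep.* The operator $C=\beta A+\gamma E$ satisfies $\|C-(\beta+\gamma)I\|\le|\beta+\gamma|p_1$, so it has an inverse of norm at most $1/(|\beta+\gamma|(1-p_1))$. By (h3), $\|A+\delta E\|\le\mu+|\delta|\mu(\varphi_1t)$ and $\|T_z\|\le\bar\mu(\varphi_2t)$. Hence

$$\|x_+\|=\|z-C^{-1}(A+\delta E)A^{-1}T_zz\|\le(1+\kappa)\|z\|\le\varphi_3t .$$

By induction the scheme is well defined and (2.2)–(2.4) hold. Since $\varphi_3$ is nondecreasing, $e_n\le\varphi_3(e_0)^ne_0\to0$.

Finally, if $v\in D\cap\bar B(0,r_*)$ and $G(v)=0$, then (h2) gives $\|v\|=\|(I-T_v)v\|\le\bar\lambda_0(r_*)\|v\|$. By (h5), $v=0$. $\square$

**REMARK 2.2.**

**(a)** Theorem 2.1 contains [2, Theorem 2.1] with the misprint corrected. The radius in [2] is the least positive point at which one of $\varphi_1,\varphi_2,\varphi_3$ equals $1$, sought below the least positive roots of $\lambda_0=1$, $p=1$ and $p_1=1$. By continuity it is admissible if the six functions in (2.1) are less than $1$ at $t=0$. This holds for the following reasons.

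- We have $\lambda_0(0)=p_1(0)=0$.
- Conditions (2.2) and (2.5) of [2] say that $\varphi_1(0)=\varphi_2(0)<1$ and $\varphi_3(0)<1$.
- It is assumed in [2] that $p=1$ has a positive root. Since $\mu\ge1$, the function $p$ is strictly increasing, unless $\alpha=0$ and $p\equiv24$. So $p(0)<1$.

The last inequality is the restriction $23/18<\alpha<25/18$. The bound by $\varphi_1$ in (2.3) is not in [2].

**(b)** The second substep is handled in [2, (2.21)] through the inequality $\|6(4I-3\alpha M_0)\|<1$. However, this norm tends to $24$ as $x_0\to x_*$. In addition, [2, (2.23)] bounds the correction operator by a multiple of $\|M_0\|^2$, although it contains the linear term $\frac34M_0$. The proof above uses neither step.

**(c)** One parenthesis is left open in the second line of the scheme as printed in [2]. We have closed it so that $\alpha=2$ gives Jarratt's method [7] in the first two substeps. That value of $\alpha$ is covered neither here nor in [2]. The estimates in [2] suggest instead the operator $V=\frac34M\big(I+6(4I-3\alpha M)\big)^{-1}M$. Theorem 2.1 holds for this reading too. Indeed, $\|18\alpha M\|<7$ gives $\|(25I-18\alpha M)^{-1}\|\le\frac1{18}$, so $\|V\|<\frac13$ and (2.5) applies.

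## 3. Numerical examples

In both examples $X=Y=D=\mathbb R$, $G(x)=x-\frac12x|x|$ and $x_*=0$. We take $\alpha=\frac43$ and $\gamma=\frac32$, so that $\beta=-\frac12$ and $\delta=0$. Since $G'(x)=1-|x|$, conditions (h1)–(h3) hold with $\lambda_0(t)=\lambda(t)=t$ and $\mu(t)=1+t$.

**EXAMPLE 3.1.** At $t=\frac1{25}$ we find

$$\varphi_1=0.375,\quad p=0.9672,\quad\varphi_2<0.455,\quad p_1=0.0425,\quad\kappa<1.142,\quad\varphi_3<0.975 .$$

By monotonicity $r=\frac1{25}$ is admissible, so (1.2) converges to $0$ whenever $|x_0|<\frac1{25}$. Condition (h5) holds for every $r_*\in[r,2)$. The bound $2$ is sharp, since $G(\pm2)=0$.

**EXAMPLE 3.2.** The same data satisfy the hypotheses of [2]. In particular, $\varphi_1(0)=\frac13$, $\varphi_3(0)=\frac23$, and $p(t)=24t\big(1+\frac12\varphi_1(t)t\big)$ reaches $1$ between $\frac1{25}$ and $\frac1{24}$. Thus $r<\frac1{24}$, while (h5) allows $r_*=\frac32$. The point $x_0=1$ lies in $B(x_*,r_*)$, but $G'(1)=0$, so $y_0$ does not exist. Hence the hypothesis $x_0\in B(x_*,r)$ in Theorem 2.1 cannot be replaced by $x_0\in B(x_*,r_*)$.

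## References

[1] Argyros, I. K., George, S., Local convergence of Jarratt-type methods with less computation of inversion under weak conditions, *Math. Model. Anal.*, 22(2)(2017), 228–236.

[2] Argyros, I. K., George, S., Ball convergence of a novel bi-parametric iterative scheme for solving equations, *Malaya J. Mat.*, 8(3)(2020), 1228–1233. An article with the same title, of which we have seen only the abstract, is in *Adv. Nonlinear Var. Inequal.*, 23(2)(2020), 93–104.

[3] Bahl, A., Cordero, A., Sharma, R., Torregrosa, J. R., A novel bi-parametric sixth order iterative scheme for solving nonlinear systems and its dynamics, *Appl. Math. Comput.*, 357(2019), 147–166.

[4] Dembo, R. S., Eisenstat, S. C., Steihaug, T., Inexact Newton methods, *SIAM J. Numer. Anal.*, 19(1982), 400–408.

[5] Ferreira, O. P., Gonçalves, M. L. N., Local convergence analysis of inexact Newton-like methods under majorant condition, arXiv:0807.3903.

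[6] Ferreira, O. P., Svaiter, B. F., Kantorovich's theorem on Newton's method, arXiv:1209.5704.

[7] Jarratt, P., Some fourth order multipoint iterative methods for solving equations, *Math. Comp.*, 20(1966), 434–437.

[8] Kantorovich, L. V., Akilov, G. P., *Functional Analysis*, Pergamon Press, Oxford, 1982.

[9] Wang, X., Convergence of Newton's method and uniqueness of the solution of equations in Banach space, *IMA J. Numer. Anal.*, 20(2000), 123–134.
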